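\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}
\newcommand{\calT}{\mathcal T}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\vecz}{\bm z}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\eps}{\varepsilon}

\title{Screening for Arbitrarily Rare Subgroups:\\ A Combinatorial Dimension Determines the Number of Missed Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large sample is screened at false alarm rate $\alpha$, and the measurements have changed their distribution in an unknown subgroup from a given family of covariate sets. We ask whether the expected number of missed cases can be bounded independently of the sample size, the covariates and the size of the subgroup, and we answer this for every family. The answer depends on one integer $d$, the screening dimension. If $d=\infty$, no bound exists. If $d<\infty$, the minimax number of missed cases is $(d+o(1))\log(1/\alpha)/I$ as $\alpha\to0$, where $I$ is the Kullback--Leibler information of the change. It is attained by a nonparametric rule which knows neither the null distribution nor the alternative and keeps its level after the change. Intervals, discs and linear risk scores in two or three covariates have $d=1$, whereas rectangles and linear risk scores in four covariates have $d=\infty$.
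\end{abstract}

\section{Introduction}

We consider a screening problem in which each of $n$ individuals contributes a standardized measurement and a covariate, and a fraction $\alpha$ of the sample may be marked by mistake. The distribution of the measurements has changed in an unknown subgroup. It may consist of a few out of many classes, of a range of the body mass index, of a geographic region, or of all individuals for whom some linear risk score is high. Each member of the subgroup who remains unmarked is a missed case.

A small class adds little to the overall false alarm rate. \citet{SRR} and \citet{St25} exploit this by lowering the thresholds of the rare classes of a given finite partition. The optimal thresholds of \citet{St25} require a specified alternative, and the proportional rule is offered as a substitute when none is available. General covariates are treated in \citet{St26}, with the different aim of matching given conditional alarm rates. This work raises the following question. Can the false alarms be distributed so that \emph{no} subgroup is ignored, however rare it is, if the candidate subgroups overlap and neither the affected one nor the effect is known?

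The standard tools do not achieve this. A threshold function chosen from the covariates is a weighted multiple test in the sense of \citet{Spj}, and in general it misses a fixed proportion of the cases. Scan statistics pool the evidence within subgroups, see \citet{Wal}, \citet{ABDL} and \citet{ACD}. But they control the probability of any false alarm, and already for intervals they cannot detect subgroups with $o(\log n)$ members. Related theory concerns covariate-adaptive control of the false discovery rate \citep{LF}, false negative proportions for unstructured sparse signals \citep{ACR}, subgroup selection under smoothness conditions \citep{RCS} and consistent recovery of spatial anomalies \citep{WZ}. To our knowledge, it has not been determined when the number of missed cases can be kept bounded.

We solve this problem for an arbitrary family of subgroups. There is only one obstruction. The family may cut out, from suitable points, an almost regular system of $k$-point blocks with arbitrarily high degree in which two blocks share at most one point. The screening dimension $d$ is the block size up to which this is possible. We show that the worst-case number of missed cases of the best rule satisfies
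\[
M(\alpha)=\big(d+o(1)\big)\,\frac{\log(1/\alpha)}{I},\qquad \alpha\to0,
\]
if $d$ is finite, and that it is infinite otherwise. A single prespecified group needs about $\log(1/\alpha)/I$ members to be detected at level $\alpha$. So for $d=1$ the search over all subgroups of all sizes costs nothing to first order, and in general it costs an integer factor. The lower bound holds for rules which know both distributions and keep the level only when nothing has changed. The upper bound is attained by a rule which knows neither distribution and keeps the level among the unaffected individuals, whichever subgroup is affected. The Vapnik--Chervonenkis (VC) dimension does not decide the question: half-spaces in $\R^3$ and rectangles in $\R^2$ both have VC dimension $4$, but $d=1$ for the former and $d=\infty$ for the latter.

The main work is to show that the absence of such block systems suffices. We use the random sampling idea of \citet{CS} and the $\eps$-nets of \citet{HW}. The closest combinatorial results known to us bound the number of small sets in families with hereditarily few two-point sets, see \citet{AKP} and \citet{BRR}, or find large subsets of all members within a small collection, see \citet{MR}. The exact constant comes from following an optimal partition as the false alarm budget shrinks. This step is inspired by the principal partitions of \citet{Nar} and their use for clustering in \citet{Chan}.

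Section~\ref{sec:method} describes the model and defines the dimension. Section~\ref{sec:opt} contains the main theorem and the lower bound. The nonparametric rule is constructed in Section~\ref{sec:rule}, and Section~\ref{sec:ex} computes the dimension of common families. All proofs are in Appendix~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

Let $\calZ$ be a set of covariate values and $\calA$ a family of subsets of $\calZ$ which contains the empty set. The individuals $i\in[n]=\{1,\dots,n\}$ have covariates $\vecz=(z_1,\dots,z_n)\in\calZ^n$. This design is arbitrary and may contain ties, so upper bounds apply conditionally to random covariates with any distribution. For $V\subseteq[n]$ put
\[
\calH(V)=\big\{\{i\in V:z_i\in A\}:A\in\calA\big\},\qquad
\calH_m(V)=\{H\in\calH(V):|H|\le m\}.
\]
The affected individuals form an unknown member $H$ of $\calH=\calH([n])$. The no-change hypothesis is $H=\emptyset$. We assume the following throughout.

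\medskip\noindent
\textbf{Assumption (A1):} Under $P_H$ the measurements $U_1,\dots,U_n$ are independent, with c.d.f.\ $G$ for $i\in H$ and c.d.f.\ $\Psi$ for $i\notin H$. Here $\Psi$ is continuous, the two laws have the same null sets, and $I=\int\log(dG/d\Psi)\,dG\in(0,\infty)$.
\medskip

A \emph{rule} $\phi=(\phi_1,\dots,\phi_n)$ specifies, as a function of all data, the probability $\phi_i$ of marking individual $i$. Threshold functions are the special case $\phi_i=\bm 1\{U_i>c(z_i)\}$. The false alarm rate and the expected number of missed cases are
\[
p_f(\phi,H)=\frac1n\sum_{i\notin H}E_H\phi_i,\qquad
\miss(\phi,H)=\sum_{i\in H}E_H(1-\phi_i).
\]
A rule has \emph{level $\alpha$} if $p_f(\phi,H)\le\alpha$ for all $H\in\calH$. For $H=\emptyset$ this is the marginal constraint of \citet{St25}. Imposing it for all $H$ excludes rules which mark everybody once a change has been found. Our object of study is
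\[
M(\alpha)=\limsup_{n\to\infty}\ \sup_{\vecz\in\calZ^n}\ \inf_{\phi\text{ of level }\alpha}\ \max_{H\in\calH}\ \miss(\phi,H),\qquad 0<\alpha<1,
\]
where the rules may depend on $\calA,\vecz,\Psi$ and $G$. Note that $M(\alpha)$ is a number of individuals and not a proportion. If it is finite, then in large samples every subgroup can be given sensitivity at least $1-(M(\alpha)+o(1))/|H|$, whatever its prevalence $|H|/n$.

\subsection{The screening dimension}

\begin{definition}\label{def:dim}
Let $k,D\ge1$ be integers. Points $y_1,\dots,y_N\in\calZ$ with $N\ge D/2$ and sets $A_1,\dots,A_b\in\calA$, repetitions being allowed in both lists, form a \emph{$(k,D)$-configuration} if the blocks $B_l=\{x\in[N]:y_x\in A_l\}$ have the following properties.
\begin{itemize}
\item[(i)] $|B_l|=k$ for all $l$, and $|B_l\cap B_{l'}|\le1$ for $l\ne l'$.
\item[(ii)] The degrees $D_x=|\{l:x\in B_l\}|$, $x\in[N]$, are at most $D$, and their average is at least $D/2$.
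\end{itemize}
The \emph{screening dimension} $d=d(\calA)$ is the smallest $k\ge0$ such that $(k+1,D)$-configurations exist for only finitely many $D$. If there is no such $k$, then $d=\infty$.
\end{definition}

For $k\ge2$ the basic example of such a block system is the set of axis-parallel lines of the grid $[k]^D$. Further, $d\ge1$ means that there are arbitrarily large point sets from which $\calA$ cuts out each point as a singleton. Thus $d=0$ is the finiteness of the star number of \citet{HY}, with the centre fixed at the empty set.

\section{Optimal screening rules}\label{sec:opt}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Let $\calA$ be any family of subgroups and let $d$ be its screening dimension.
\begin{itemize}
\item[(i)] If $d=0$, then $M(\alpha)=0$ for all $\alpha\in(0,1)$.
\item[(ii)] If $1\le d<\infty$, then $M(\alpha)<\infty$ for all $\alpha\in(0,1)$, and
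\[
\lim_{\alpha\to0}\frac{M(\alpha)}{\log(1/\alpha)}=\frac dI .
\]
\item[(iii)] If $d=\infty$, then $M(\alpha)=\infty$ for all $\alpha\in(0,1/2)$.
\end{itemize}
\end{theorem}

The lower bounds follow from an inequality for fixed $\alpha$. Let $\Pi_s(a)$ be the power of the most powerful level $a$ test of $\Psi$ against $G$ based on $s$ independent observations.

\begin{theorem}\label{th:lower}
For all integers $1\le k\le d$ and $s\ge1$ and all $\alpha<1/2$,
\[
M(\alpha)\ge ks\,\{1-\Pi_s(2\alpha)\}.
\]
This remains true if the level constraint is imposed for $H=\emptyset$ only.
\end{theorem}

The reason is as follows. Place $s$ individuals at each point of a configuration. So many blocks pass through a point that the data at the other points do not help to decide whether it is affected. Each of the $k$ affected points must therefore be detected on its own.

The next result describes what can be achieved by threshold functions which are chosen from the covariates alone.

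\begin{proposition}\label{prop:thr}
If $d=0$, there is a constant $C$ such that every design admits a threshold function $c:\calZ\to[-\infty,\infty]$ of level $\alpha$ which misses no case whenever $|H|\le\alpha n/C$. If $d\ge1$, then for each $s$ there are arbitrarily large designs on which every threshold function of level $\alpha$ has $\miss(\phi,H)\ge s\,G(\Psi^{-1}(1-\alpha))$ for some $H$ with $|H|=s$.
\end{proposition}

The last bound is the number of cases missed by the constant threshold. Hence for $d\ge1$ the distribution of the false alarms has to depend on the measurements.

\section{A nonparametric optimal rule}\label{sec:rule}

\subsection{Preliminaries and assumptions}

In this section $d<\infty$, and both $\Psi$ and $G$ are unknown. A small learning sample is enough to replace $\Psi$.

\medskip\noindent
\textbf{Assumption (A2):} An independent sample of at least $(\log n)^2$ i.i.d.\ observations from $\Psi$ is available. Its empirical c.d.f.\ is denoted by $\hat\Psi$.
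\medskip

A family which shatters arbitrarily large sets contains all configurations. So the VC dimension of $\calA$ is at most some integer $v\ge1$, and the lemma of \citet{Sau} gives
\begin{equation}\label{sauer}
|\calH(V)|\le(|V|+1)^v,\qquad V\subseteq[n].
\end{equation}
The constants $C_0,C_1,C_2$ below depend on $\calA$ only.

The rule rests on two combinatorial results. The first one splits each subgroup into $d$ pieces from a collection of bounded overlap.

\begin{lemma}\label{lem:pieces}
Let $1\le d<\infty$, $V\subseteq[n]$, $m\ge1$ and $\eta\in(0,1)$. There are a set $X\subseteq V$ with $|X|\le\eta|V|$ and a collection of subsets of $V$ of size at most $m$, called pieces, with the following properties.
\begin{itemize}
\item[(i)] Each individual belongs to at most $(2m/\eta)^{C_1}$ pieces.
\item[(ii)] For each $H\in\calH_m(V)$ there are at most $d$ pieces, all contained in $H$, whose union covers $H\setminus X$.
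\end{itemize}
\end{lemma}

Since $\eta$ must be of order $\alpha$, the overlap in (i) is a power of $1/\alpha$. This is harmless for large pieces but too crude for the exact constant, for which we need weights. Given $V\subseteq[n]$ and integers $m$ and $\ell$, a \emph{dictionary} consists of a set $X\subseteq V$ and weights $w(Q)\ge0$, for $Q\subseteq V$ with $|Q|\le m$, such that
\begin{equation}\label{dict}
|X|\le mne^{-\ell},\qquad \sum_Qw(Q)\le(m+1)^{2v}ne^{-\ell},\qquad \max_i\sum_{Q\ni i}w(Q)\le(m+1)^{2v}.
\end{equation}
It \emph{$(L,\rho)$-encodes} $H$ if there are at most $d$ sets $Q_a\subseteq H$ with
\[
\sum_a\log^+\frac1{w(Q_a)}\le L\qquad\text{and}\qquad\Big|H\setminus\Big(X\cup\bigcup_aQ_a\Big)\Big|\le\rho .
\]

\begin{lemma}\label{lem:dict}
Let $1\le d<\infty$ and $V\subseteq[n]$, and let $m\ge2$, $1\le\ell\le m$ and $j\ge1$ be integers. Put
\begin{equation}\label{Lrho}
L=d\ell+C_2\,j(j+\log m),\qquad \rho=\frac{dvm\log(m+1)}{j}.
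\end{equation}
There is a random dictionary, taking finitely many values, which $(L,\rho)$-encodes each fixed $H\in\calH_m(V)$ with probability at least $1-1/m$.
\end{lemma}

\subsection{The rule and its optimality}

It suffices to define the rule for $\alpha\le\alpha_0$, where $\alpha_0$ depends on $\calA$ only and is fixed in the proof. For larger $\alpha$ we use the rule for $\alpha_0$. Put $\lambda=\log(1/\alpha)$ and
\begin{gather*}
m_0=\lceil\lambda^{5/4}\rceil,\qquad j=\lceil\lambda^{1/3}\rceil,\qquad \ell=\big\lceil\lambda+\log\{16(m_0+1)^{2v+1}\}\big\rceil,\\
m_t=2^tm_0,\qquad \eps_t=m_t^{-1/30},\qquad \eta_t=2^{-t}\alpha/16,\qquad t\ge1 .
\end{gather*}
Let $\tau$ be the smallest $t\ge0$ with $m_t\ge(\log n)^2$. The rule works in rounds $t=\tau+1,\tau,\dots,1$. In round $t$ each individual is a \emph{probe} with probability $\eps_t$, independently over individuals and rounds and independently of the data. A set $Q$ is \emph{hot} in round $t$ if it contains at least $\eps_t|Q|/2$ probes of that round and the empirical c.d.f.\ of their measurements differs from $\hat\Psi$ by more than $2\eps_t$ in the supremum norm.

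Let $g_1,g_2,\dots$ enumerate the positive probability densities on $[0,1]$ which take constant rational values on the cells of some dyadic partition. Define the mixture likelihood ratio
\[
\hat e_Q=\sum_{s=1}^{m_0}2^{-s}\prod_{i\in Q}g_s(\hat\Psi(U_i)).
\]

\medskip\noindent
\textbf{Step 1} (round $\tau+1$). Let $\hat H$ be a member of $\calH$ of smallest size such that no set $H'\setminus\hat H$, $H'\in\calH$, with more than $m_\tau$ elements is hot. Put $\hat H=\emptyset$ if there is no such member. Mark $\hat H$. Let $V_\tau$ consist of the individuals who are neither marked nor probes of this round.

\medskip\noindent
\textbf{Step 2} (rounds $t=\tau,\dots,1$). Apply Lemma~\ref{lem:pieces} to $V_t,m_t,\eta_t$. Mark $X$ and all hot pieces with at least $m_t/(2d)$ elements. Obtain $V_{t-1}$ from $V_t$ by removing the marked individuals and the probes of round $t$.

\medskip\noindent
\textbf{Step 3.} Draw a dictionary according to Lemma~\ref{lem:dict} for $V_0,m_0,\ell,j$. Mark $X$ and every set $Q$ with $w(Q)\ge e^{-L}$ and $w(Q)\hat e_Q\ge1$.

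\medskip\noindent
\textbf{Step 4.} Let $\phi_i^*$ be the conditional probability that Steps 1--3 mark $i$, given the data and given that $i$ is a probe in no round.
\medskip

If $d=0$, Steps 2 and 3 are replaced by marking the union of all members of $\calH_{m_\tau}(V_\tau)$.

Step 1 leaves $O(\log^2n)$ cases, and each round of Step 2 halves the bound on their number. Step 3 then spends the rest of the false alarm budget. Step 4 ensures that nobody is missed merely for having served as a probe.

\begin{theorem}\label{th:upper}
Let $d<\infty$. The rule $\phi^*$ depends neither on $\Psi$ nor on $G$. Under (A1) and (A2) it has the following properties.
\begin{itemize}
\item[(i)] It has level $\alpha$ for all $n\ge n_0(\calA,\alpha,\Psi,G)$ and all designs.
\item[(ii)] The risk $R(\alpha)=\limsup_n\sup_{\vecz}\max_H\miss(\phi^*,H)$ is finite for all $\alpha$ and vanishes if $d=0$. Moreover,
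\[
R(\alpha)\le\big(d+o(1)\big)\frac{\log(1/\alpha)}I,\qquad\alpha\to0 .
\]
\item[(iii)] Let $d\ge1$ and let $\Psi$ be known. Put $\hat\Psi=\Psi$, omit Step 1, and start Step 2 at some $\tau$ with $m_\tau\ge n$ and $V_\tau=[n]$. Then $p_f(\phi^*,\emptyset)\le\alpha$ for every $n$, and (ii) holds with $\sup_n$ in place of $\limsup_n$.
\end{itemize}
\end{theorem}

By (iii), under the level constraint of \citet{St25} the upper bound holds for all sample sizes at once. The tuning constants are chosen to keep the proof short. They are not meant for moderate $\alpha$, and we make no claim about computational efficiency.

\section{Examples}\label{sec:ex}

In each example the empty set is added to the family.

\begin{theorem}\label{th:ex}
\leavevmode
\begin{itemize}
\item[(i)] Every finite family has $d=0$.
\item[(ii)] The unions of at most $k$ out of infinitely many disjoint classes have $d=k$. So do the unions of at most $k$ intervals of $\R$.
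\item[(iii)] Discs in $\R^2$ have $d=1$. Axis-parallel rectangles in $\R^2$ have $d=\infty$.
\item[(iv)] Half-spaces of $\R^q$ have $d=0$ for $q=1$, $d=1$ for $q=2,3$, and $d=\infty$ for $q\ge4$. The same holds for the orthants $\{z\in\R^q:z\ge a\}$, $a\in\R^q$.
\end{itemize}
\end{theorem}

Consider diabetes screening, the example of \citet{St25}. If the affected individuals are those above an unknown cut-off of the body mass index, then $d=0$, and a threshold function protects all rare subgroups. If they lie in an unknown range of that index, or above unknown cut-offs of three risk factors, then $d=1$. In the worst case threshold functions now miss a fixed proportion of the cases, whereas $\phi^*$ misses about $\log(1/\alpha)/I$ of them. If they lie in an unknown range of the index and an unknown range of age, no rule has a bound which is valid for all samples.

\appendix
\section{Proofs}\label{sec:proofs}

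\subsection{Proofs of Section~\ref{sec:opt}}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Since $k\le d$, there are $(k,D)$-configurations with $D$ arbitrarily large. Take one and place $s$ individuals at each $x\in[N]$, so that $n=Ns\ge D/2$. Let $x(i)$ be the point of individual $i$ and $H_l=\{i:x(i)\in B_l\}\in\calH$. Let $\phi$ be a rule with $p_f(\phi,\emptyset)\le\alpha$ and put $a_i=E_\emptyset\phi_i$.

Denote by $\Lambda_x$ the likelihood ratio of $G$ to $\Psi$ for the $s$ measurements at $x$. For fixed $x$ the sets $B_l\setminus\{x\}$ with $B_l\ni x$ are disjoint. Hence the products $\Lambda_{x,l}=\prod_{x'\in B_l\setminus\{x\}}\Lambda_{x'}$ are, under $P_\emptyset$, i.i.d.\ with mean one and independent of $\Lambda_x$. Their law depends only on $k,s,\Psi,G$. The expected absolute value of a centred random walk is nondecreasing in the number of steps. So the $L_1$ law of large numbers gives
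\[
E_\emptyset\Big|\sum_{l:B_l\ni x}(\Lambda_{x,l}-1)\Big|\le D\delta_D
\]
for a sequence $\delta_D\to0$ which does not depend on the configuration. For $x=x(i)$ we obtain
\[
\sum_{l:B_l\ni x}E_{H_l}\phi_i=E_\emptyset\Big[\phi_i\Lambda_x\sum_{l:B_l\ni x}\Lambda_{x,l}\Big]
\le D_xE_\emptyset[\phi_i\Lambda_x]+D\delta_D\le D_x\Pi_s(a_i)+D\delta_D .
\]
Now sum over $i$. We have $\sum_iD_{x(i)}=bks\ge nD/2$ and $\sum_iD_{x(i)}a_i\le\alpha nD\le2\alpha bks$. Since $\Pi_s$ is concave and nondecreasing,
\[
\frac1{bks}\sum_{l=1}^b\sum_{i\in H_l}E_{H_l}\phi_i\le\Pi_s(2\alpha)+2\delta_D .
\]
Thus $\miss(\phi,H_l)\ge ks\{1-\Pi_s(2\alpha)-2\delta_D\}$ for some $l$. Let $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A rule which knows $\Psi$ can simulate the learning sample. So the upper bounds follow from Theorem~\ref{th:upper}, which is proved below.

Since $\Psi$ and $G$ have the same null sets, $\Pi_1(2\alpha)<1$ for $\alpha<1/2$. Theorem~\ref{th:lower} with $s=1$ and $k\to\infty$ gives (iii). For the lower bound in (ii), fix $\zeta\in(0,1/2)$ and take $k=d$ and $s=\lfloor(1-2\zeta)\lambda/I\rfloor$, where $\lambda=\log(1/\alpha)$. If $\Lambda$ is the likelihood ratio of $s$ observations, then
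\[
\Pi_s(2\alpha)\le2\alpha e^{(1-\zeta)\lambda}+G^{\otimes s}\big(\log\Lambda>(1-\zeta)\lambda\big)\to0,\qquad\alpha\to0,
\]
by the law of large numbers. Hence $\liminf M(\alpha)/\lambda\ge(1-2\zeta)d/I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thr}]
Let $d=0$. Take a minimal subfamily of $\calH_m(V)$ having the same union as $\calH_m(V)$, and suppose it has $D\ge1$ members. Each of them contains an individual which lies in no other. These $D$ individuals and the $D$ sets, each listed $D$ times, give a $(1,D)$-configuration. So $D$ is bounded by a constant $C$, and
\begin{equation}\label{union}
\Big|\bigcup\calH_m(V)\Big|\le Cm .
\end{equation}
Take $V=[n]$ and $m=\alpha n/C$, and put $c=-\infty$ at the covariates of this union and $c=\infty$ elsewhere.

If $d\ge1$, take arbitrarily many points each of which is cut out as a singleton, and place $s$ individuals at each. The level constraint forces $1-\Psi(c(y))\le\alpha$, that is $c(y)\ge\Psi^{-1}(1-\alpha)$, at one of these points $y$. Let $H$ consist of the individuals at $y$.
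\end{proof}

\subsection{Proofs of Section~\ref{sec:rule}}

In the proofs of the lemmas $1\le d<\infty$ and $r=d+1$. For a random set $Y\subseteq V$ write $p(S)=P(S\subseteq Y)$ and $p(x)=p(\{x\})$. For $\nu,K>0$, call an $r$-element set $T$ \emph{$(\nu,K)$-scattered} if
\begin{equation}\label{scattered}
\nu p(x)\le1\quad(x\in T),\qquad K\,\nu p(S)\le\prod_{x\in S}\nu p(x)\quad(S\subseteq T,\ |S|\ge2).
\end{equation}
The following auxiliary result says that scattered sets are rare, because otherwise a configuration could be sampled from them.

\begin{lemma}\label{lem:sample}
Suppose that $Y$ is always contained in a member of $\calH_m(V)$, where $m\ge1$. Then for all $\nu,K>0$,
\[
P\big(Y\text{ contains a $(\nu,K)$-scattered set}\big)\le C_0\,m^2K^{-1/r}.
\]
\end{lemma}

\begin{proof}
Fix an integer $D\ge800r^2$ for which there is no $(r,D)$-configuration. Let $\delta>0$ be the probability in question and put $\theta=K^{-1}(400m^2/\delta)^r$. We assume that
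\begin{equation}\label{theta}
2^rD\theta\le1/20
\end{equation}
and construct an $(r,D)$-configuration. This contradiction proves the lemma with $C_0=800(20D)^{1/r}$.

1) Condition on the event that $Y$ contains a scattered set and select one, say $T^*$. Let $q(S)$ be the conditional probability that $S\subseteq T^*$. Then $q(S)\le p(S)/\delta$ and $\sum_xq(x)=r$. Call a possible value $T$ of $T^*$ \emph{good} if $q(x)\ge p(x)/(20m)$ for all $x\in T$. Since $\sum_xp(x)\le m$, a union bound shows that $\sum_{T\text{ good}}q(T)\ge19/20$. For each good $T$ fix $H_T\in\calH_m(V)$ containing it.

Put $\nu'=\nu\delta/(20m)$, $\sigma_x=\nu'q(x)$ and $\sigma_S=\prod_{x\in S}\sigma_x$. The first part of \eqref{scattered} gives $\sigma_x\le1/(20m)$ for all $x$. If $T$ is good, then $\nu p(x)\le(400m^2/\delta)\sigma_x$ for $x\in T$, and the second part of \eqref{scattered} gives
\begin{equation}\label{codeg}
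\nu'q(S)\le\nu p(S)\le\theta\sigma_S,\qquad S\subseteq T,\ |S|\ge2 .
\end{equation}

2) Form $W\subseteq V$ by including each $x$ independently with probability $\sigma_x$. Then \emph{choose} each good $T\subseteq W$ independently with probability $D\nu'q(T)/\sigma_T$. This is at most one by \eqref{theta} and \eqref{codeg}. We have $E|W|=r\nu'$, and the expected number of chosen sets lies between $0.95D\nu'$ and $D\nu'$. We now delete chosen sets for three reasons.

(a) Delete $T$ if $H_T\cap W\ne T$. Given that $T$ is chosen, this has probability at most $\sum_{x\in H_T}\sigma_x\le1/20$.

(b) Delete $T$ if it shares at least two points with another chosen set. Given that $T$ is chosen, a good $T'\ne T$ is chosen with probability $D\nu'q(T')/\sigma_{T\cap T'}$. By \eqref{codeg} and \eqref{theta},
\begin{equation}\label{pairs}
\sum_{T'\ne T:\,|T\cap T'|\ge2}P(T'\text{ chosen}\mid T\text{ chosen})\le\sum_{S\subseteq T,\,|S|\ge2}\frac{D\nu'q(S)}{\sigma_S}\le\frac1{20}.
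\end{equation}

(c) Let $N_x$ be the number of chosen sets containing $x$, counted before any deletion. For each $x\in W$ delete $(N_x-D)^+$ of them. Given $x\in W$, the mean of $N_x$ is at most $D\nu'q(x)/\sigma_x=D$, and two sets which meet only in $x$ are chosen independently. So by \eqref{pairs} the conditional variance of $N_x$ is at most $2D$. The expected number of these deletions is therefore at most $\sum_x\sigma_x\sqrt{2D}=r\nu'\sqrt{2D}\le D\nu'/20$.

3) The number $b$ of remaining sets satisfies $Eb\ge0.8D\nu'$, and hence $E(rb-D|W|/2)>0$. Fix an outcome with $rb>D|W|/2$. The remaining sets are $r$-element members of $\calH(W)$, and any two share at most one point. Their degrees are at most $D$, with average greater than $D/2$. Since $r\ge2$, a point of degree greater than $D/2$ shows that $|W|\ge D/2$. This is an $(r,D)$-configuration.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
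Put $\Delta=\lceil(5rC_0m^2/\eta)^r\rceil$. Consider families of $r$-element sets, each contained in a member of $\calH_m(V)$, such that two sets share at most one point and all degrees are at most $\Delta$. Let $\calT$ be a maximal family of this kind and let $X$ be the set of points of degree $\Delta$.

Suppose that $|X|>\eta|V|$. Then $|\calT|>\eta|V|\Delta/r$. Hence at least half of the members of $\calT$ contain only points of degree at least $\eta\Delta/(2r)$. Let $Y$ be uniform on $\calT$ and $\nu=|\calT|/\Delta$. For such a member $T$ we have $\eta/(2r)\le\nu p(x)\le1$ for $x\in T$, and $\nu p(S)=1/\Delta$ for $S\subseteq T$ with $|S|\ge2$. So $T$ is $(\nu,K)$-scattered with $K=\Delta\{\eta/(2r)\}^r$. Lemma~\ref{lem:sample} gives $1/2\le C_0m^2K^{-1/r}\le2/5$, a contradiction. Thus $|X|\le\eta|V|$.

Call two points adjacent if a member of $\calT$ contains both. Let $\Gamma_x$ consist of $x$ and the points adjacent to it, so that $|\Gamma_x|\le r\Delta$. Define the pieces to be the members of $\calH_m(\Gamma_x)$, $x\in V$. By \eqref{sauer}, an individual lies in at most $r\Delta(r\Delta+1)^v$ pieces, which proves (i).

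For $H\in\calH_m(V)$, take a maximal set of pairwise nonadjacent points of $H\setminus X$. It has at most $d$ elements, since any $r$ of its points could be added to $\calT$. The pieces $H\cap\Gamma_x$, with $x$ in this set, cover $H\setminus X$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
Identify two dictionaries if they encode the same members of $\calH_m(V)$. By the minimax theorem for finite games, it suffices to find for every distribution $\pi$ on $\calH_m(V)$ one dictionary which encodes $H\sim\pi$ with probability at least $1-1/m$.

1) \emph{The dictionary.} Put $\nu_t=ne^{-t}$ for $t=0,\dots,\ell$. Let $X=\{x:\pi(x\in H)>1/\nu_\ell\}$, write $H^\circ=H\setminus X$, and define
\[
w(Q)=\nu_\ell(m+1)^v\,\pi\{H:Q\in\calH(H^\circ)\}.
\]
The three bounds in \eqref{dict} follow from $|H|\le m$, from \eqref{sauer} and from the definition of $X$.

2) \emph{A small subset of $H$.} There are at most $(m+1)^{dv}$ sets of the form $H^\circ\setminus(Q_1\cup\dots\cup Q_d)$ with $Q_a\in\calH(H^\circ)$. If such a set has more than $\rho$ elements, then $j$ independent uniform draws from $H^\circ$ miss it with probability less than $e^{-j\rho/m}=(m+1)^{-dv}$. So we can fix $Y=Y(H)\subseteq H^\circ$ with $|Y|\le j$ which meets every such set with more than $\rho$ elements. Put $p(S)=\pi(S\subseteq Y)$. Note that $\nu_\ell\,p(x)\le1$ for all $x$.

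3) \emph{Three typical properties.} Let $\mu=C_2(j+\log m)/2$ and consider the following properties of $Y$.
\begin{itemize}
\item[(P1)] $np(x)\ge e^{-\mu}$ for all $x\in Y$.
\item[(P2)] For $2\le u\le r$, all disjoint $S_1,\dots,S_u\subseteq Y$ and all $x_a\in S_a$,
\[
\frac{p(\{x_1,\dots,x_u\})}{\prod_ap(x_a)}\le e^{\mu/2}\,\frac{p(S_1\cup\dots\cup S_u)}{\prod_ap(S_a)} .
\]
\item[(P3)] $Y$ contains no $(\nu_t,e^{\mu/2})$-scattered set, for $t=0,\dots,\ell$.
\end{itemize}
Property (P1) fails with probability at most $e^{-\mu}$. The probability that (P2) fails is at most the sum of $p(S_1\cup\dots\cup S_u)$ over all tuples for which this quantity is positive and the inequality is violated. Since $\sum_{S\ni x}p(S)\le2^jp(x)$, that sum is at most
\[
e^{-\mu/2}\sum_{u=2}^r\ \sum_{x_1,\dots,x_u}p(\{x_1,\dots,x_u\})\prod_{a=1}^u\sum_{S\ni x_a}\frac{p(S)}{p(x_a)}\le r(j2^j)^re^{-\mu/2}.
\]
By Lemma~\ref{lem:sample}, (P3) fails with probability at most $(m+1)C_0m^2e^{-\mu/(2r)}$. Choose $C_2$ so large that $\mu\ge1$ and that the three bounds add up to at most $1/m$. From now on fix an $H$ of positive probability for which (P1)--(P3) hold. We show that it is encoded.

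4) \emph{Optimal partitions.} Let $Y_t=\{x\in Y:\nu_tp(x)\le1\}$, so that $Y_0\subseteq\dots\subseteq Y_\ell=Y$. Define
\[
F_t=\min_{\mathcal P}\sum_{S\in\mathcal P}\Big(\log\frac1{\nu_tp(S)}+\mu\Big),
\]
where $\mathcal P$ runs through the partitions of $Y_t$ into nonempty cells.

We claim that a minimizing partition has at most $d$ cells. Otherwise take $r$ of its cells and one point from each. Let $S_1,\dots,S_u$ be any $u\ge2$ of these cells, with points $x_1,\dots,x_u$. Merging them does not decrease the sum, which means that
\[
\frac{p(S_1\cup\dots\cup S_u)}{\prod_ap(S_a)}\le(\nu_te^{-\mu})^{u-1}\le\nu_t^{u-1}e^{-\mu}.
\]
By (P2) we get $e^{\mu/2}\nu_t\,p(\{x_1,\dots,x_u\})\le\prod_a\nu_tp(x_a)$. As the $r$ points lie in $Y_t$, they form a $(\nu_t,e^{\mu/2})$-scattered set. This contradicts (P3) and proves the claim.

The partition into singletons and (P1) give $F_0\le2\mu|Y_0|$. To pass from $t$ to $t+1$, keep a minimizing partition of $Y_t$ and add the new points as singletons. The cost of each of the at most $d$ old cells increases by exactly one. A new point has $\nu_{t+1}p(x)>e^{-1}$ and costs at most $1+\mu\le2\mu$. Therefore
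\[
F_{t+1}\le F_t+d+2\mu|Y_{t+1}\setminus Y_t|,
\]
and $F_\ell\le d\ell+2\mu j=L$. Hence $Y$ has a partition into at most $d$ cells $S_a$ with
\begin{equation}\label{cells}
\sum_a\log\frac1{\nu_\ell\,p(S_a)}\le L ,
\end{equation}
and all terms of this sum are nonnegative.

5) \emph{From $Y$ back to $H$.} Let $H'\sim\pi$. It contains $S_a$ with probability at least $p(S_a)$, and $H'\cap H^\circ$ takes at most $(m+1)^v$ values. So there is $Q_a\in\calH(H^\circ)$ with $Q_a\supseteq S_a$ and
\[
\pi\{H':H'\cap H^\circ=Q_a\}\ge(m+1)^{-v}p(S_a).
\]
For each such $H'$ we have $Q_a=H\cap(H')^\circ\in\calH((H')^\circ)$. Hence $w(Q_a)\ge\nu_\ell\,p(S_a)$, and \eqref{cells} gives $\sum_a\log^+(1/w(Q_a))\le L$. Finally, $H^\circ\setminus\bigcup_aQ_a$ does not meet $Y$. By part 2), padding with empty sets if necessary, it has at most $\rho$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
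For $d\ge1$ put $J_t=(2m_t/\eta_t)^{C_1}$ and $\beta_t=3\exp\{-m_t^{9/10}/(2d)\}$. We have $\log J_t=O(\lambda+t)$ and $m_t^{9/10}\ge2^{9t/10}\lambda^{9/8}$. So we can fix $\alpha_0$ such that for all $\alpha\le\alpha_0$,
\begin{equation}\label{alpha0}
2\le\ell\le m_0,\qquad\sum_{t\ge1}\eps_t\le\frac13,\qquad\sum_{t\ge1}J_t\beta_t\le\frac\alpha{16},\qquad\sum_{t\ge1}dm_t\beta_t\le1 .
\end{equation}
For $d=0$ only the second condition is needed. Fix $\alpha\le\alpha_0$ and the true set $H$. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ and are uniform in $\vecz$ and $H$.

1) \emph{Reduction to Steps 1--3.} The event that $i$ is never a probe is independent of the data. Its probability $f$ does not depend on $i$, and $f\ge1-\sum_t\eps_t\ge2/3$. An unmarked individual who is never a probe belongs to the last set $V_0$ (to $V_\tau$ if $d=0$). Let $N_f$ be the number of individuals outside $H$ marked in Steps 1--3, and $N_m$ the number of unmarked members of $H$ in the last set. Then
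\begin{equation}\label{reduce}
n\,p_f(\phi^*,H)\le EN_f/f,\qquad\miss(\phi^*,H)\le EN_m/f .
\end{equation}
An event of probability $o(1/n)$ contributes $o(1)$ to both expectations.

The set $V_t$ is determined by the learning sample and by the probes of the earlier rounds and their measurements, and it contains none of these probes. Given this past, the measurements in $V_t$ are therefore independent and have their original laws.

2) \emph{Errors of the tests.} The empirical c.d.f.\ of $s$ i.i.d.\ observations deviates from their c.d.f.\ by more than $\eps$ in the supremum norm with probability at most $2e^{-2s\eps^2}$ \citep{Mas}. For large $n$ we have $m_{\tau+1}\le4(\log n)^2$. So by (A2), $\|\hat\Psi-\Psi\|_\infty\le\eps_{\tau+1}$ with probability $1-o(1/n)$. We condition on a learning sample with this property.

Put $\kappa=\|G-\Psi\|_\infty>0$, and let $t_0\ge0$ be the smallest integer with $4\eps_t<\kappa$ for all $t>t_0$. For large $n$ we have $\tau\ge t_0$. By Chernoff's bound, a set $Q$ has fewer than $\eps_t|Q|/2$ probes with probability at most $e^{-\eps_t|Q|/8}\le e^{-\eps_t^3|Q|}$. Together with the triangle inequality this gives, in round $t$ and conditionally on the past,
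\begin{equation}\label{errors}
\begin{aligned}
P(Q\text{ is hot})&\le3e^{-\eps_t^3|Q|}&&\text{if }Q\cap H=\emptyset,\\
P(Q\text{ is not hot})&\le3e^{-\eps_t^3|Q|}&&\text{if }Q\subseteq H\text{ and }t>t_0 .
\end{aligned}
\end{equation}
For the pieces tested in Step 2 the right-hand side is at most $\beta_t$.

3) \emph{Step 1.} Consider the sets $H'\setminus H$ and $H\setminus H'$, $H'\in\calH$, with more than $m_\tau$ elements. By \eqref{sauer} and \eqref{errors}, none of the former and all of the latter are hot, except with probability at most
\[
6(n+1)^v\exp\{-(\log n)^{9/5}/2\}=o(1/n).
\]
On this event $H$ itself is eligible in Step 1, so $|\hat H|\le|H|$. Moreover $|H\setminus\hat H|\le m_\tau$, because $\hat H$ is eligible. Hence
\begin{equation}\label{step1}
|\hat H\setminus H|\le m_\tau,\qquad|H\cap V_\tau|\le m_\tau .
\end{equation}
We condition on an outcome of round $\tau+1$ which satisfies \eqref{step1}. If $d=0$, all of $H\cap V_\tau$ is marked and $N_f=O(m_\tau)$ by \eqref{union}. This proves (i) and (ii) in that case. Let $d\ge1$ from now on.

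4) \emph{Replacing $\hat\Psi$ in Step 3.} Define $e_Q$ like $\hat e_Q$, with $\Psi$ in place of $\hat\Psi$. The two agree unless some $\Psi(U_i)$, $i\in Q$, lies within $\eps_{\tau+1}=o(1)$ of one of the finitely many jumps of $g_1,\dots,g_{m_0}$. The law of $\Psi(U_i)$ is absolutely continuous and $|Q|\le m_0$, so this has probability $o(1)$ uniformly in $Q$. By \eqref{dict}, each individual lies in at most $(m_0+1)^{2v}e^L=O(1)$ sets with $w(Q)\ge e^{-L}$. So for each individual, the replacement changes the probability of being marked by $o(1)$.

5) \emph{False alarms.} In Step 2 the sets $X$ contain at most $\sum_t\eta_tn\le\alpha n/16$ individuals. By \eqref{errors} and \eqref{alpha0}, hot pieces disjoint from $H$ contribute at most $n\sum_tJ_t\beta_t\le\alpha n/16$ in expectation. By \eqref{step1}, the pieces which meet $H$ contain at most $\sum_{t\le\tau}m_\tau J_tm_t$ individuals. This is bounded by a power of $\log n$.

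In Step 3 we have $|X|\le\alpha n/16$. If $Q\cap H=\emptyset$, then $Ee_Q\le1$, so $w(Q)e_Q\ge1$ has probability at most $w(Q)$. By part 4), \eqref{dict} and the choice of $\ell$, these sets contribute at most
\[
m_0\sum_Qw(Q)+o(n)\le\alpha n/16+o(n)
\]
in expectation. The sets with $w(Q)\ge e^{-L}$ which meet $H$ contain $O(m_\tau)$ individuals. Altogether $EN_f\le\alpha n/4+o(n)$, and (i) follows from \eqref{reduce}.

6) \emph{Missed cases after Step 2.} Suppose that $t>t_0$ and $|H\cap V_t|\le m_t$. Cover $(H\cap V_t)\setminus X$ by at most $d$ pieces as in Lemma~\ref{lem:pieces}. With conditional probability at least $1-d\beta_t$, all of them with at least $m_t/(2d)$ elements are hot. In that case $|H\cap V_{t-1}|\le m_t/2=m_{t-1}$. The sets $V_t$ decrease as the rounds proceed. Splitting according to the first round in which the halving fails, we get
\begin{equation}\label{halving}
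E\big[\,|H\cap V_0|\,\bm1\{|H\cap V_0|>m_{t_0}\}\big]\le\sum_{t>t_0}dm_t\beta_t\le1 .
\end{equation}
Thus $R(\alpha)\le\frac32(m_{t_0}+1)<\infty$.

7) \emph{Missed cases after Step 3.} The map $u\mapsto\Psi(u)$ is one-to-one outside a null set, so it preserves the Kullback--Leibler information. That information is the limit of its discretizations along the dyadic partitions. Hence, given $\zeta\in(0,I/2)$, there is an $s$ such that the bounded variable $\log g_s(\Psi(U))$, $U\sim G$, has mean at least $I-\zeta$. Denote its variance by $\omega^2$. Let $\alpha$ be so small that $m_0\ge s$ and $t_0=0$.

Let $Q\subseteq H\cap V_0$ and $c\ge0$. If $|Q|(I-2\zeta)\ge c+s\log2$, then Chebyshev's inequality gives $P(\log e_Q<c)\le\omega^2/(\zeta^2|Q|)$. In the opposite case we bound the probability by one. In both cases
\begin{equation}\label{onepiece}
|Q|\,P(\log e_Q<c)\le\frac{c+s\log2}{I-2\zeta}+\frac{\omega^2}{\zeta^2}.
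\end{equation}
Now suppose that $|H\cap V_0|\le m_0$. The dictionary fails to encode $H\cap V_0$ with probability at most $1/m_0$, which costs at most one case in expectation. Otherwise let $Q_a$ be the encoding sets and $c_a=\log^+(1/w(Q_a))$. Then $w(Q_a)\ge e^{-c_a}\ge e^{-L}$, so $Q_a$ is marked if $\log\hat e_{Q_a}\ge c_a$. Combining \eqref{halving}, \eqref{onepiece} and part 4) yields
\[
EN_m\le2+\rho+\frac{L+ds\log2}{I-2\zeta}+\frac{d\omega^2}{\zeta^2}+o(1).
\]
As $\alpha\to0$, \eqref{Lrho} gives $\rho=O(\lambda^{11/12}\log\lambda)$ and $L=d\lambda+O(\lambda^{2/3})$, and $f\to1$ uniformly in $n$. By \eqref{reduce}, $\limsup_{\alpha\to0}R(\alpha)/\lambda\le d/(I-2\zeta)$. Since $\zeta$ was arbitrary, (ii) follows.

8) In the setting of (iii), $|H\cap V_\tau|\le m_\tau$ holds trivially, \eqref{errors} holds for every $n$, and $\hat e_Q=e_Q$. For $H=\emptyset$ no set meets $H$, so part 5) gives $EN_f\le\alpha n/4$. Parts 6) and 7) hold for every $n$ without the term $o(1)$. This proves (iii).
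\end{proof}

\subsection{Proofs of Section~\ref{sec:ex}}

\begin{proof}[Proof of Theorem~\ref{th:ex}]
1) A $(1,D)$-configuration has at least $N/2\ge D/4$ different blocks. A finite family cuts out a bounded number of singletons, and half-lines cut out at most two. This proves (i) and the case $q=1$ of (iv).

2) Both families in (ii) cut out all sets of at most $k$ points from arbitrarily large point sets. Singletons and the lines of the grids $[k']^D$, $2\le k'\le k$, show that $d\ge k$. Conversely, given a $(k+1,D)$-configuration, order its points along the real line, or class by class. Every block contains two consecutive points, and each such pair lies in at most one block. So $b<N$ and the average degree is less than $k+1$. Hence $D<2(k+1)$ and $d=k$.

3) Rectangles cut out singletons. For $k\ge2$ use the Hammersley points
\[
y_a=\Big(\sum_{l=1}^Da_lk^{-l},\ \sum_{l=1}^Da_lk^{l-D-1}\Big),\qquad a\in\{0,\dots,k-1\}^D .
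\]
Fixing $a_1,\dots,a_{l-1}$ is equivalent to confining the first coordinate to an interval. Fixing $a_{l+1},\dots,a_D$ is equivalent to confining the second one to an interval. So each axis-parallel line of the grid is cut out by a rectangle, and $d=\infty$. The map $(x,y)\mapsto(x,-x,y,-y)$ turns rectangles into orthants of $\R^4$. Hence orthants have $d=\infty$ for $q\ge4$. For $q\ge2$ they have $d\ge1$, as one sees from pairwise incomparable points.

4) Every configuration of orthants yields one of half-spaces in the same dimension, by the rescaling used in \citet{PT}. Passing to ranks, we may assume that all points $z$ and corners $a$ have integer coordinates. Then $z\ge a$ holds if and only if $\sum_{l=1}^q(q+1)^{a_l-z_l}\le q$. This is a linear inequality in the coordinates $(q+1)^{-z_l}$. Thus half-spaces have $d\ge1$ for $q\ge2$ and $d=\infty$ for $q\ge4$.

5) Half-spaces cut out $O(N)$ two-element subsets from $N$ points in general position in $\R^3$ \citep{CS}. A small perturbation of the points preserves all sets cut out by half-spaces, so the bound holds for arbitrary lists of points. Hence $(2,D)$-configurations exist only for bounded $D$, and $d\le1$ for half-spaces and orthants with $q\le3$. The map $(x,y)\mapsto(x,y,x^2+y^2)$ turns discs into half-spaces of $\R^3$. As discs cut out singletons, they have $d=1$.
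\end{proof}

\end{document}
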